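\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problemstatement}{Problem Statement}

\title{A Short Proof of PSPACE-Hardness for Games against\\ Environments with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a game graph and a number $k$, can the system win against every environment that is a transducer with $k$ states? Raju, Ehlers and Topcu showed that this question is PSPACE-hard for reachability, B\"uchi and parity objectives. We give a simpler proof. The opening moves of our game certify that the environment has only one state in which it says ``yes'', so a question asked directly after a ``yes'' always receives the same answer. Each clause of a quantified Boolean formula can then be checked with a single question. The proof gives hardness for every fixed $k\ge 2$, with two environment actions and a system alphabet that is part of the input. A small variation gives hardness with two actions per player when $k$ is part of the input, in unary.
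\end{abstract}

\section{Introduction}

In reactive synthesis, one looks for a controller that meets a specification whatever its environment does. Often there is none, because an unrestricted environment can obstruct every plan. Kupferman, Lustig, Vardi and Yannakakis~\cite{KLVY} proposed to consider only environments that are transducers with a given number $k$ of states. The controller is not told which transducer it faces, but it can now learn from experience.

Consider, for example, a machine with two states, many buttons, and a lamp that is on or off depending on the state. A controller that has seen the lamp both off and on knows that only one state lights it. Suppose that it presses a button while the lamp is on, and the lamp stays on. From then on, it can rely on this button to keep the lamp on. It has no such guarantee for a button that it has never tried. Our reduction is this example, with one button for each literal of a formula.

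Raju, Ehlers and Topcu~\cite[Theorem~1]{RET} formulated synthesis for bounded environments as a game and raised the NP lower bound of~\cite{KLVY} to PSPACE. They turn a quantified Boolean formula (QBF) with $n$ pairs of variables and $r$ clauses into a game with $O(n(r+1))$ vertices, played against transducers with $n+1$ states. The players choose an assignment and then replay all of it once per clause, while the game graph tracks whether the current clause is satisfied. Each player must be kept from changing its values. The environment is made to spend one state on each universal variable, which locks it into a cycle. The system is deterred by an exit action, which loses for the environment early in the game and wins for it later. Replays and the exit action also appear in the same authors' work on partial-information games~\cite{RET20}. Related PSPACE lower bounds for playing against a fixed but unknown opponent concern shortest paths in unknown graphs~\cite{PY} and regret against memoryless adversaries~\cite{HPR}.

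In this paper, we show that the replays are unnecessary, and with them the clause-tracking vertices and the cycle argument. The assignment is held in the transitions that leave a single state of the transducer, where any value can be looked up in one move. The system handles a clause by naming one of its literals. To defeat the system on a false formula, the environment just reports the truth value of each literal that it hears. We keep three ideas from~\cite{RET}: making the environment display all its states, using an answer that is harmless early and fatal later, and choosing the hostile transducer after the system's strategy has been fixed. The only result that we import is the PSPACE-hardness of QBF.

Our game has $O(k+n+r)$ vertices and works for every $k\ge2$. Taking $k=n+1$ recovers the lower bound of~\cite{RET} with its original memory bound, and taking $k=2$ shows that two states suffice. The results of~\cite{RET} on $k$-transducer liveness are independent of this lower bound, and we do not revisit them.

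Section~\ref{sec:prelims} recalls the model. Section~\ref{sec:lower} contains the whole proof of the lower bound. Section~\ref{sec:binary} adds the variation for binary alphabets, and Section~\ref{sec:conclude} concludes.

\section{Preliminaries}
\label{sec:prelims}

We use the model of~\cite{RET}. The environment $P_1$ has a finite action set $\Sigma$, and the system $P_2$ has a finite action set $\Gamma$.

\begin{definition}[Game]
A game $G=\langle V,\Sigma,\Gamma,E,\iota,F\rangle$ has a finite vertex set $V=V_1\uplus V_2$, an initial vertex $\iota\in V_1$, a coloring $F:V\to\mathbb N$, and a transition function $E$ that maps $V_1\times\Sigma$ to $V_2$ and $V_2\times\Gamma$ to $V_1$.
\end{definition}

The players alternately choose actions $a_0b_0a_1b_1\ldots$, with $a_i\in\Sigma$ and $b_i\in\Gamma$. These trace a path from $\iota$, called a \emph{play}. In a \emph{parity} game, $P_2$ wins if the largest color seen infinitely often is even. A \emph{B\"uchi} game is a parity game with colors $1$ and $2$. In a \emph{reachability} game, $P_2$ wins if color $2$ is ever seen. A \emph{strategy} for $P_2$ determines its next action from all earlier actions.

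\begin{definition}[Transducer]
A $k$-transducer $T=\langle\Sigma,\Gamma,M,s,L,\eta\rangle$ has a set $M$ of $k$ states, an initial state $s$, a labeling $L:M\to\Sigma$, and a transition function $\eta:M\times\Gamma\to M$, extended to words as usual. Acting as $P_1$, it plays $a_i=L(\eta(s,b_0\ldots b_{i-1}))$. In particular, $a_0=L(s)$.
\end{definition}

We say that $P_2$ \emph{wins $G$ against $k$-transducers} if it has one strategy that wins against every $k$-transducer. Allowing fewer than $k$ states changes nothing, since unreachable states can be added.

\begin{problemstatement}
\label{prob}
Given a reachability, B\"uchi or parity game $G$ and a number $k$ in unary, decide whether $P_2$ wins $G$ against $k$-transducers.
\end{problemstatement}

We reduce from the validity problem for formulas
\[
\psi=\forall x_1\exists y_1\ldots\forall x_n\exists y_n:\ C_1\wedge\dots\wedge C_r \qquad (n,r\ge1),
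\]
where each $C_j$ is a disjunction of literals. This problem is PSPACE-complete~\cite{SM}. Let two players set the variables in the order of quantification, a falsifier choosing the $x_i$ and a verifier the $y_i$. If $\psi$ is valid, the verifier has a strategy that always satisfies all clauses. Otherwise, the falsifier has a strategy that always falsifies some clause.

\section{Reachability games against bounded adversaries}
\label{sec:lower}

Fix $\psi$ and $k\ge2$. In the game $G_{\psi,k}$, the actions of $P_1$ are $\top$ and $\bot$. The actions of $P_2$ are the $4n$ literals and one further symbol $\#$. The \emph{answer} to an action of $P_2$ is the next action of $P_1$. The rules are as follows, and a player who breaks one loses at once.
\begin{description}
\item[Phase 1.] $P_2$ plays $\#$ for $k-1$ turns. The first $k$ actions of $P_1$ must be $\bot^{k-1}\top$.
\item[Phase 2.] For $i=1,\dots,n$:
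\begin{itemize}
\item $P_2$ plays $x_i$. Either answer is allowed, and it becomes the value of $x_i$. If it is $\bot$, then $P_2$ plays $\#$ and then $\neg x_i$, and both answers must be $\top$.
\item $P_2$ sets $y_i$ to true or false by playing $y_i$ or $\neg y_i$, respectively. The answer must be $\top$.
\end{itemize}
\item[Phase 3.] For $j=1,\dots,r$, player $P_2$ plays a literal of $C_j$ and loses if the answer is $\bot$. If all $r$ answers are $\top$, then $P_2$ wins.
\end{description}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,auto,semithick,x=1.4cm,font=\small,
 one/.style={draw,rectangle,minimum size=5mm,inner sep=0pt},
 two/.style={draw,diamond,minimum size=6mm,inner sep=0pt}]
\node[anchor=east] at (-0.4,0) {Phase 1};
\node[one] (a0) at (0,0) {$\iota$};
\node[two] (a1) at (1,0) {};
\node[one] (a2) at (2,0) {};
\node (a3) at (3,0) {next};
\path (a0) edge node {$\bot$} (a1)
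      (a1) edge node {$\#$} (a2)
      (a2) edge node {$\top$} (a3);

\node[anchor=east] at (-0.4,-1.3) {Phase 2};
\node[two] (b0) at (0,-1.3) {};
\node[one] (b1) at (1,-1.3) {};
\node[two] (b2) at (2,-1.3) {};
\node[one] (b3) at (3,-1.3) {};
\node[two] (b4) at (4,-1.3) {};
\node[one] (b5) at (5,-1.3) {};
\node[two] (b6) at (6,-1.3) {};
\node[one] (b7) at (7.4,-1.3) {};
\node (b8) at (8.4,-1.3) {next};
\path (b0) edge node {$x_i$} (b1)
      (b1) edge node {$\bot$} (b2)
      (b2) edge node {$\#$} (b3)
      (b3) edge node {$\top$} (b4)
      (b4) edge node {$\neg x_i$} (b5)
      (b5) edge node {$\top$} (b6)
      (b6) edge node {$y_i,\neg y_i$} (b7)
      (b7) edge node {$\top$} (b8)
      (b1) edge[bend right=22] node[swap] {$\top$} (b6);

\node[anchor=east] at (-0.4,-3.3) {Phase 3};
\node[two] (c0) at (0,-3.3) {};
\node[one] (c1) at (1.5,-3.3) {};
\node (c2) at (3,-3.3) {next};
\node (c3) at (1.5,-4.5) {$P_1$ paradise};
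\path (c0) edge node {$\ell\in C_j$} (c1)
      (c1) edge node {$\top$} (c2)
      (c1) edge node {$\bot$} (c3);
\end{tikzpicture}
\caption{The pieces of $G_{\psi,2}$. Squares belong to $P_1$ and diamonds to $P_2$. The second piece occurs once for each $i$ and the third once for each $j$. The last ``next'' is the $P_2$ paradise. Every action that is not drawn leads to the opponent's paradise.}
\label{fig:game}
\end{figure}

Figure~\ref{fig:game} shows these rules as a graph. There is a $P_2$ vertex for each of the $(k-1)+4n+r$ occasions on which $P_2$ may have to act, followed by a $P_1$ vertex for the answer. A decided play enters the winner's \emph{paradise}, a cycle with one vertex of each player that cannot be left. Counting $\iota$, the graph has $2(k-1+4n+r)+5$ vertices. The $P_2$ paradise has color $2$ and all other vertices have color $1$, so the reachability, B\"uchi and parity conditions coincide.

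Two facts can be read off the rules. They apply to the part of a play before it enters a paradise.
\begin{enumerate}
\item[(A)] Every literal is played directly after an action $\top$.
\item[(B)] In phase~2, the answer to each literal is its truth value under the assignment being built. By the end of that phase, every true literal has been played.
\end{enumerate}

\begin{theorem}
\label{thm:main}
For every $k\ge2$, the formula $\psi$ is valid if and only if $P_2$ wins $G_{\psi,k}$ against $k$-transducers. Hence Problem~\ref{prob} is PSPACE-hard for reachability, B\"uchi and parity games. This holds for $|\Sigma|=2$ and each fixed $k\ge2$, with $\Gamma$ part of the input.
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $\psi$ be valid. Player $P_2$ obeys the rules, chooses the $y_i$ by the verifier's strategy, and plays a true literal of each clause in phase~3. Consider any $k$-transducer $T$. We may assume that $T$ obeys the rules in phases 1 and~2, as it loses otherwise.

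Let $s_1,\dots,s_k$ be the states that produce the opening $\bot^{k-1}\top$, so that $s_{i+1}=\eta(s_i,\#)$. They are distinct: $s_i=s_j$ with $i<j$ would give $s_{i+k-j}=s_k$, although the former is labeled $\bot$ and the latter $\top$. Thus they are all the states of $T$, and $s_k$ is the only state labeled $\top$.

By~(A), every literal $\ell$ is therefore read in state $s_k$, and its answer is always $L(\eta(s_k,\ell))$. By~(B), the true literals were answered $\top$ in phase~2. They are answered $\top$ again in phase~3, and $P_2$ wins.

\smallskip
\noindent($\Leftarrow$) For an assignment $\alpha$, let $T_\alpha$ be the transducer with states $1,\dots,k$ and initial state $1$, in which only state $k$ is labeled $\top$ and
\[
\eta(m,\#)=\min(m+1,k),\qquad
\eta(m,\ell)=\begin{cases}k&\text{if the literal $\ell$ is true under $\alpha$,}\\ k-1&\text{otherwise.}\end{cases}
\]
It obeys the rule of phase~1. Afterwards, it answers $\#$ with $\top$ and each literal with its truth value under $\alpha$.

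Suppose that $\psi$ is not valid, and let $\sigma$ be any strategy of $P_2$. Run $\sigma$ against an opponent with unlimited memory that obeys the rules and chooses the $x_i$ by the falsifier's strategy. Stop when phase~2 ends or $\sigma$ breaks a rule. Let $\alpha$ be the assignment built so far, completed arbitrarily if necessary. By~(B), $T_\alpha$ would have made each of the opponent's moves, so the play of $\sigma$ against $T_\alpha$ begins with this same run.

If $\sigma$ broke a rule, it has lost. Otherwise, $\alpha$ falsifies some clause $C_j$. Then $T_\alpha$ answers every literal of $C_j$ with $\bot$, and $\sigma$ loses in phase~3.

\smallskip
Finally, $G_{\psi,k}$ can be written down in time polynomial in $|\psi|$ and $k$, which gives the hardness claims.
\end{proof}

Phase~1 is a small checking experiment in the sense of Hennie~\cite{Hennie}: a machine with $k$ states that has shown $k$ different states has none left to hide. Letting the quantifiers mark literals and later sending the play back to a literal is a familiar way to encode QBF. It is used, for instance, for Geography~\cite{Schaefer} and for reachability switching games~\cite{FGMS}. Here, a literal is marked when the system has seen it answered with $\top$.

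The condition $k\ge2$ cannot be dropped unless $\mathrm{P}=\mathrm{PSPACE}$. A $1$-transducer repeats its first action forever, so for $k=1$ the problem consists of $|\Sigma|$ one-player games, each solvable in polynomial time.

\section{Games over binary alphabets}
\label{sec:binary}

In Theorem~\ref{thm:main}, as in~\cite{RET}, the action set of the system grows with the formula. By spelling out the literals, we can fix both alphabets and let the number of states grow instead.

Number the literals $\ell_1,\dots,\ell_{4n}$, put $k=4n+1$, and let $\Gamma=\{\#,\$\}$. The game $G'_\psi$ has the rules of $G_{\psi,k}$, except that $P_2$ plays the literal $\ell_j$ by playing the code word $\#^j\$$. The actions of $P_1$ between the letters of a code word are ignored, and its action after $\$$ counts as the answer. Where the rules call for a single $\#$, nothing changes.

Wherever a literal is due, the graph counts the symbols $\#$. Player $P_2$ loses if the count exceeds $4n$, or if it plays $\$$ when the count is not the number of a permitted literal. This takes $O(n(n+r))$ vertices in total, and the game can be built in polynomial time.

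\begin{theorem}
\label{thm:binary}
The formula $\psi$ is valid if and only if $P_2$ wins $G'_\psi$ against $(4n+1)$-transducers. Hence Problem~\ref{prob}, with both $G$ and $k$ in the input, is PSPACE-hard for $|\Sigma|=|\Gamma|=2$.
\end{theorem}

\begin{proof}
($\Rightarrow$) Player $P_2$ uses the strategy from Theorem~\ref{thm:main}, with the literals spelled out. Phase~1 is unchanged, so a transducer that obeys the rules has exactly one state $s_k$ labeled $\top$. By~(A), it starts reading every code word in $s_k$. The answer to $\ell_j$ is thus always $L(\eta(s_k,\#^j\$))$. By~(B), the true literals are again answered $\top$ in phase~3.

\smallskip
\noindent($\Leftarrow$) Keep the states, the initial state and the labels of $T_\alpha$, and set
\[
\eta(m,\#)=\begin{cases}m+1&\text{if $m<k$,}\\ 1&\text{if $m=k$,}\end{cases}
\qquad
\eta(m,\$)=\begin{cases}k&\text{if $m<k$ and $\ell_m$ is true under $\alpha$,}\\ k-1&\text{otherwise.}\end{cases}
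\]
This transducer obeys the rule of phase~1 and ends that phase in state $k$. From state $k$, the word $\#^j$ with $j\le 4n$ leads through the states $1,\dots,j$, all labeled $\bot$. The following $\$$ leads to $k$ if $\ell_j$ is true and to $k-1$ otherwise. From $k-1$, a single $\#$ leads back to $k$.

So, until the play is decided, the transducer gives the same answers as in Theorem~\ref{thm:main}, and it plays $\bot$ inside code words whatever $\alpha$ is. Let the opponent with unlimited memory also play $\bot$ inside code words. If $\psi$ is not valid, running any strategy $\sigma$ against this opponent yields an assignment $\alpha$ as before, and $T_\alpha$ reproduces the run. Then $\sigma$ either has broken a rule or loses in phase~3, because $\alpha$ falsifies a clause.
\end{proof}

\section{Conclusion}
\label{sec:conclude}

The PSPACE lower bound of Raju, Ehlers and Topcu follows from one property of transducers: in a state that the system can recognize, the same question always receives the same answer. This gives hardness for two-state environments when the system's alphabet is part of the input, and for binary alphabets when the number of states is part of the input. We have not addressed upper bounds. All our games are decided after polynomially many moves, and it would be interesting to know whether longer experiments on the environment lead to a stronger lower bound.

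\end{document}
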